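\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\sort}{sort}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{A Short Proof for Ordinal Shortest Paths in Acyclic Graphs with a Fixed Number of Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\subsection*{Abstract}
We consider acyclic digraphs with $n$ nodes whose arcs are rated on an ordinal scale with a fixed number $K$ of levels. Sch\"afer, Dietz, Fr\"ohlich, Ruzika and Figueira showed that the paths between two nodes have $\Oh(n^K)$ distinct sorted vectors of levels, and that the non-dominated ones can be computed in polynomial time. We give a short proof of both statements. If an arc of level $k$ receives the weight $n^{k-1}$, the sorted vector of a path becomes an integer below $n^K$, and one scan of the arcs finds all integers that occur. This solves the problem in time $\Oh(n^{2K+1})$ without using any order-theoretic property of dominance. Separately, we show that for fixed $K\ge2$ the worst-case number of non-dominated vectors is $\Theta(n^{K-1})$.

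\medskip
\noindent\emph{Keywords: Acyclic networks, Ordinal scale, Non-dominance, Exact path weights, Dynamic programming}
\end{abstract}

\section{Introduction}

The segments of a route are sometimes graded rather than measured, for instance as ``safe'', ``doubtful'' or ``dangerous''. A path is then described by the sorted list of its grades, and one asks for the lists on which no other path improves. In this note, we give a short proof that this problem is solvable in polynomial time if the graph is acyclic and the number $K$ of grades is fixed.

The result is due to \cite{SDFRF}. There, the authors bound the number of sorted vectors by $\Oh(n^K)$ in a graph with $n$ nodes and $m$ arcs (Theorem~3.14). They then show that a labeling algorithm finds the non-dominated vectors (Theorem~4.2) in time $\Oh(m\,n^{3K+2}\log n)$ (Theorem~4.3), or $\Oh(mK\,n^{2K+2}\log^2 n)$ after two modifications (Corollary~5.3).\footnote{Numbers and bounds refer to the arXiv version of August 2018. We make no comparison with the journal version.} Their count evaluates a sum of binomial coefficients. Their algorithm inserts and deletes labels at the sink while the search is running, so its correctness depends on the transitivity of dominance, for which they distinguish six cases.
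In \cite{knap}, the same count is combined with dynamic programming for a knapsack problem with qualitative levels. In \cite{KSS}, ordinal problems are transformed linearly into multiobjective ones. Both papers use dominance relations that are preserved when the same element is added to two solutions, which fails in the present model.

Our proof keeps the plan of \cite{SDFRF}, namely to retain one path per sorted vector and to test dominance only at the sink. Its tools are classical. Packing several criteria into the digits of one integer is used in \cite{PY} to reduce multiobjective problems to exact-weight problems, and in \cite{SDFRF} itself to find a single efficient path. Tabulating attainable sums is the usual dynamic program for knapsack-type problems (cf.~\cite{Bel}), and equality-constrained paths in acyclic graphs are applied to other non-standard objectives in \cite{Tur}. What we add is that, with these tools, the binomial sum, the transitivity lemma and the management of labels all become unnecessary, while the time bound drops to $\Oh(n^{2K+1})$.

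The note is organized as follows. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:problem} states the problem and counts the vectors, and Section~\ref{sec:alg} solves the problem. The entire proof consists of Theorems~\ref{thm:count}, \ref{thm:correct} and~\ref{thm:time}. Section~\ref{sec:further}, on which nothing before it depends, treats the original labeling algorithm and sharpens the count of non-dominated vectors. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries on Ordinal Weighted Graphs}\label{sec:prelim}

Throughout, $G=(V,E)$ is a connected acyclic digraph with $n$ nodes, $m$ arcs and no parallel arcs, and $s\ne t$ are two of its nodes. Each arc $e$ has a level $f(e)\in\{1,\dots,K\}$, where smaller levels are better and $K$ is fixed. Since $G$ is acyclic, every walk is a path and has fewer than $n$ arcs. A topological order of $V$, in which every arc points forward, can be found in time $\Oh(n+m)$. Operations on integers of $\Oh(\log n)$ bits take constant time.

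\section{Problem formulation}\label{sec:problem}

The \emph{vector} $\sort(P)$ of a path $P$ lists the levels of its arcs in non-decreasing order. A vector is \emph{attained} if it belongs to some $s$-$t$-path.

\begin{definition}[Ordinal dominance]\label{def:dom}
Let $x$ and $y$ be sorted vectors of lengths $p,q\ge1$, and let $r=\min\{p,q\}$. We write $x\preceq y$ if the last $r$ entries of $x$ are componentwise at most the first $r$ entries of $y$.
\end{definition}

This combines the three cases of \cite[Definition~3.6]{SDFRF}.

\begin{definition}[Ordinally non-dominated vector]\label{def:nd}
Fix one of the following meanings of ``$x$ \emph{beats} $y$'':
\[
\text{(A)}\quad x\preceq y \text{ and } x\ne y,
\qquad\qquad
\text{(B)}\quad x\preceq y \text{ and } y\not\preceq x.
\]
An attained vector is \emph{non-dominated} if no attained vector beats it.
\end{definition}

Convention (A) is \cite[Definition~3.7]{SDFRF}, whereas the algorithm of that paper implements (B). The two can differ: if only $(1)$ and $(1,1)$ are attained, both are non-dominated under (B) and neither is under (A). Our results hold for both conventions unless one is named.

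The \emph{ordinal shortest paths problem} $(\mathsf{OSP})$ asks for all non-dominated vectors, together with one $s$-$t$-path for each of them. To solve it, we set
\[
w(e):=n^{f(e)-1},\qquad w(P):=\sum_{e\in P}w(e).
\]

\begin{theorem}[Number of distinct vectors]\label{thm:count}
Every path has weight less than $n^K$, and two paths have the same weight if and only if they have the same vector. In particular, for every $v\in V$, the $s$-$v$-paths have at most $n^K$ distinct vectors.
\end{theorem}

\begin{proof}
If $P$ has $h_k$ arcs of level $k$, then $w(P)=h_1+h_2n+\dots+h_Kn^{K-1}$ with $0\le h_k<n$. So $h_1,\dots,h_K$ are the digits of $w(P)$ in base $n$, and they carry the same information as $\sort(P)$.
\end{proof}

\section{Labeling Algorithm}\label{sec:alg}

The labels are the cells $T[v,\omega]$ of a table with a row for each node $v$ and a column for each integer $0\le\omega<n^K$. Writing to a cell overwrites its content.

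\begin{algorithm}[h]
\caption{One scan of the arcs}\label{alg:scan}
\begin{algorithmic}[1]
\State Put the path without arcs into $T[s,0]$ and leave all other cells empty.
\For{each arc $e=(u,v)$, in topological order of the tails $u$}
  \State For each non-empty $T[u,\omega]$, set $T[v,\omega+w(e)]:=T[u,\omega]$ followed by $e$.
\EndFor
\State \Return the paths in row $t$ whose vectors are not beaten by the vector of any path in row $t$, along with these vectors.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness]\label{thm:correct}
Algorithm~\ref{alg:scan} solves $(\mathsf{OSP})$.
\end{theorem}

\begin{proof}
Lines 1 and 3 only ever put an $s$-$v$-path of weight $\omega$ into $T[v,\omega]$; in particular, all indices stay below $n^K$. Conversely, the arcs of any $s$-$t$-path are scanned in the order in which the path traverses them, so the cells given by the end nodes and weights of its prefixes are filled one after another. By Theorem~\ref{thm:count}, row $t$ therefore ends up with exactly one path for each attained vector. Line 4 is now Definition~\ref{def:nd}.
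\end{proof}

\begin{theorem}[Running time]\label{thm:time}
Algorithm~\ref{alg:scan} runs in time $\Oh(n^{2K+1})$.
\end{theorem}

\begin{proof}
Store paths as lists linked backwards, so that appending an arc takes constant time. Lines 1--3 then take time $\Oh((n+m)n^K)\subseteq\Oh(n^{K+2})$. Line 4 compares at most $n^{2K}$ pairs of vectors, which are read off the digits of the column indices, in time $\Oh(n)$ per pair. It outputs at most $n^K$ paths.
\end{proof}

This completes the proof, with a time bound below both bounds of \cite{SDFRF}. The only fact about ``beats'' that we used is that it can be tested on two vectors in time $\Oh(n)$.

\begin{example}
The instance of \cite[Example~4.5]{SDFRF} has $n=4$ and the arcs $(s,a)$, $(s,b)$, $(a,b)$, $(b,t)$ of levels $1,1,2,3$, hence of weights $1,1,4,16$. The scan fills columns $1$ and $5$ of row $b$, and then columns $17$ and $21$ of row $t$. In base $4$, the latter read $101$ and $111$, which encode $(1,3)$ and $(1,2,3)$. Both vectors are returned, although at node $b$ the vector $(1)$ beats $(1,2)$.
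\end{example}

\section{Further Improvements}\label{sec:further}

We add two complements, which do use properties of $\preceq$.

\subsection{The original algorithm}

Theorems 4.2 and 4.3 of \cite{SDFRF} are phrased for one particular algorithm, and we recover them in that form too. Here transitivity is needed, but it follows from a single chain of inequalities.

\begin{lemma}[Transitivity]\label{lem:trans}
If $x\preceq y$ and $y\preceq z$, then $x\preceq z$.
\end{lemma}

\begin{proof}
Let $x,y,z$ have lengths $p,q,\ell$. Put $a=\max\{p-q,0\}$, $b=\max\{q-\ell,0\}$ and $c=\max\{p-\ell,0\}$, so that $c\le a+b$. The hypotheses say that $x_{j+a}\le y_j$ for $1\le j\le p-a$ and $y_{k+b}\le z_k$ for $1\le k\le q-b$. Given $1\le i\le p-c$, take $j=\max\{1,i+c-a\}$ and $k=\max\{1,j-b\}$. Then $j\le p-a\le q$ and $k\le\min\{i,q-b\}$. Since the vectors are sorted,
\[
x_{i+c}\le x_{j+a}\le y_j\le y_{k+b}\le z_k\le z_i. \qedhere
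\]
\end{proof}

The algorithm of \cite{SDFRF} first stores the path without arcs at $s$. As long as possible, it picks any unprocessed stored path that does not end in $t$ and extends it by each outgoing arc. An extension is dropped if its end node currently stores a path with the same vector. Otherwise it is stored, except that at $t$ a further rule applies: the extension deletes the stored paths that it beats, and is itself rejected if a stored path beats it.

\begin{corollary}[Correctness and running time]\label{cor:orig}
Under convention (B), this algorithm solves $(\mathsf{OSP})$ in time $\Oh(m\,n^{2K+1}\log n)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:count}, a node stores at most $n^K$ paths, and deletions occur only at $t$. Hence there are at most $mn^K$ extensions. Each is compared with at most $n^K$ paths, in time $\Oh(n\log n)$ per comparison including sorting.

Every path stored outside $t$ gets extended, so the prefix argument of Theorem~\ref{thm:correct} shows that every attained vector arrives at $t$. A non-dominated vector is stored on its first arrival and is never deleted. By Lemma~\ref{lem:trans}, ``beats'' is a strict partial order, so every other attained vector $y$ is beaten by a non-dominated $x$. The first arrival of $x$ deletes $y$ if it is present, and blocks it from then on.
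\end{proof}

\subsection{A tight bound}

\begin{theorem}[Number of non-dominated vectors]\label{thm:tight}
For fixed $K\ge2$, the largest number of non-dominated vectors in an instance with $n$ nodes is $\Theta(n^{K-1})$.
\end{theorem}

\begin{proof}
Let $\mu$ denote the mean of the entries of a vector. If $x\preceq y$, then, with $p,q,r$ as in Definition~\ref{def:dom},
\begin{equation}\label{eq:mean}
\mu(x)\le\mu(x_{p-r+1},\dots,x_p)\le\mu(y_1,\dots,y_r)\le\mu(y).
\end{equation}

For the upper bound, group the attained vectors into at most $n^{K-1}$ classes according to $(h_2,\dots,h_K)$. If $x$ is longer than $y$ and lies in the same class, then $x$ is $y$ preceded by ones, so $x\preceq y$. Unless $y$ consists of ones only, we also have $\mu(x)<\mu(y)$, and thus $y\not\preceq x$ by \eqref{eq:mean}. So each class contains at most one non-dominated vector, except for the all-ones class, which has fewer than $n$ members.

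For the lower bound and $2\le k\le K$, let a \emph{$k$-block} be a path with one arc of level $k$ and $2k-3$ arcs of level $1$. Its mean level is $3/2$. Take nodes $u_0,\dots,u_N$, and use internally disjoint $k$-blocks to join $u_{i-1}$ to $u_i$ for $1\le i\le N$ and $u_i$ to $u_N$ for $0\le i\le N-2$. A $u_0$-$u_N$-path can then use any number of blocks from $1$ to $N$. Connecting these graphs in series for $k=2,\dots,K$ gives an instance with $\Theta(N)$ nodes and $N^{K-1}$ attained vectors. Dead-end nodes can be added to reach a prescribed $n$.

All these vectors have mean $3/2$, so none is constant. If two of them satisfy $x\preceq y$, then equality holds throughout \eqref{eq:mean}. The outer equalities force $p=r=q$, and the middle one then forces $x=y$. Hence all $N^{K-1}$ vectors are non-dominated.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For acyclic graphs and a fixed number $K$ of levels, we have derived the polynomial solvability of $(\mathsf{OSP})$ from the uniqueness of base-$n$ expansions and one scan of the arcs. The resulting algorithm takes time $\Oh(n^{2K+1})$. By Theorem~\ref{thm:tight}, any algorithm that lists the non-dominated vectors needs an exponent that grows linearly in $K$.

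Our aim was a short proof, and we have not optimized the exponent or run experiments. The table is allocated in full, so sparse label sets are likely to be preferable in practice. A natural next step is to speed up line 4, which accounts for the term $n^{2K+1}$, by exploiting the structure of $\preceq$.

\end{document}
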